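# 以样本点为中心的系数正则化在线分类算法的精确学习指数

Claude

*Autonomous unpublished manuscript*

**摘要：** 文章研究核展开的中心取为陆续到达的样本点时，铰链损失系数正则化在线分类算法的学习速度。在再生核空间正则化误差为 $O(\nu^\beta)$ 的条件下，证明该算法在最坏情形下的学习指数恰为 $\beta/(2\beta+2)$，只有核空间梯度下降的一半。泛化误差的下界对平面上的线性核已经成立，且适用于满足通常大小限制的一切不增步长以及迭代的任意凸组合。对幂次步长，错分类误差有至多相差对数因子的下界。最后证明，对同样的梯度作矩阵预条件即可恢复最优指数 $\beta/(\beta+1)$。

**关键词：** 在线分类；系数正则化；样本相关假设空间；下界

# The Exact Learning Exponent of Coefficient Regularized Online Classification with Sample Centres

**Abstract:** We ask how fast coefficient regularized online classification with the hinge loss learns when every arriving sample point becomes a centre of the kernel expansion. If the regularization error of the kernel space is $O(\nu^\beta)$, the worst-case learning exponent is exactly $\beta/(2\beta+2)$. This is half the exponent of gradient descent in the kernel space. The upper bound needs no smoothness of the kernel. For the generalization error, a lower bound matching it up to a constant holds already for the linear kernel in the plane. It covers all nonincreasing step sizes of the usual magnitude and all convex combinations of the iterates. For polynomial step sizes, the misclassification error obeys the same lower bound up to a logarithmic factor. Finally, preconditioning the same gradients by a matrix restores the optimal exponent $\beta/(\beta+1)$.

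**Key words:** online classification; coefficient regularization; sample dependent hypothesis space; lower bound

## 0 Introduction

A kernel classifier can be regularized through its norm in the kernel space, as in the support vector machine (SVM), or through the size of its coefficients. This paper determines what the second choice costs when the training is online.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$ with $K(x,x)\le1$. Write $K_x=K(\cdot,x)$, and let $H_K$ be the reproducing kernel Hilbert space. The samples $(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $X\times\{1,-1\}$ with marginal $\rho_X$. We call $(X,K,\rho)$ a *problem*.

Let $\phi(v)=(1-v)_+$ and $\mathcal E(f)=\int\phi(yf(x))\,d\rho$. Let $R$ be the misclassification error, $f_c$ the Bayes rule, and $\operatorname{sgn}0=1$. The excess errors
$$\Delta(f)=\mathcal E(f)-\mathcal E(f_c),\qquad \Delta_0(f)=R(\operatorname{sgn}f)-R(f_c)$$
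satisfy $0\le\Delta_0(f)\le\Delta(f)$, see [2]. The off-line coefficient regularized scheme is
$$\min_{\alpha\in\mathbb R^m}\ \frac1T\sum_{t=1}^T\phi(y_tf_\alpha(x_t))+\frac\lambda2\|\alpha\|_2^2,\qquad f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}.\tag{0.1}$$

Tian and Sheng [1] replace (0.1) by stochastic gradient descent in $\mathbb R^m$. Their Corollary 3 states every learning exponent below $\beta/(2\beta+2)$, provided that
$$\inf_\alpha\{\|f_\alpha-f_c\|_{L^1}+\lambda\|\alpha\|_2^2\}=O(\lambda^\beta).$$
Their centres are written as sample points, but the analysis keeps them fixed, and its constant grows with $m$. With fixed centres the hypothesis holds only if $f_c$ is itself some $f_\alpha$, since a finite dimensional subspace of $L^1$ is closed.

We therefore ask what happens when the centres really are the sample. Put
$$k_t=(K(x_t,x_1),\dots,K(x_t,x_t),0,0,\dots),\qquad q_t=1-\eta_t\lambda .$$
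With a centre added at each step, the algorithm of [1] reads $\alpha_1=0$ and
$$f_t=\sum_{i<t}\alpha_{t,i}K_{x_i},\qquad r_t=y_t\mathbf 1\{y_tf_t(x_t)\le1\},\qquad \alpha_{t+1}=q_t\alpha_t+\eta_tr_tk_t.\tag{0.2}$$

The exponent $\beta/(2\beta+2)$ comes from the work of Ying and Zhou [3] on gradient descent in $H_K$. There it is not sharp: Lin and Zhou [4] showed that online learning in $H_K$ attains the off-line exponent $\beta/(\beta+1)$. Off-line coefficient regularization was analysed for classification by Wu and Zhou [5], and for least squares it attains optimal or nearly optimal rates [6, 7]. So one might expect the exponent to improve for (0.2) as well. We prove that it does not.

Coefficient updates with a growing set of centres are common in kernel adaptive filtering [8]. Analyses of descent with random features, such as [9], compare the output with the space of the induced kernel. Here that kernel is $\int K(x,u)K(x',u)\,d\rho_X(u)$, and its space can be much smaller than $H_K$. Srebro [10] showed that a margin can deteriorate quadratically when a kernel is used as a list of features. This is the closest precursor of our lower bounds, but it concerns approximation and not the iterates of an algorithm. Last iterate bounds such as [11, 12] concern a fixed parameter space. We know of no earlier matching upper and lower rates for (0.2).

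## 1 Results

**Definition 1.** The regularization error is
$$D(\nu)=\inf_{h\in H_K}\Big\{\Delta(h)+\frac\nu2\|h\|_K^2\Big\}.$$
For $0<\beta\le1$, let $\mathcal P_\beta$ be the class of problems with $D(\nu)\le10\nu^\beta$ for all $\nu>0$. Put
$$\epsilon_T=T^{-\beta/(2\beta+2)}.$$

Since $D\le\Delta(0)\le1$, only $\nu\le1$ needs checking. The hypothesis of [1] implies $D(\nu)=O(\nu^\beta)$, because $\|f_\alpha\|_K^2\le m\|\alpha\|_2^2$. Below, $C$ is an absolute constant that may change from line to line, and "large $T$" means $T\ge T_0(\beta)$.

**Theorem 1.** Let $T\ge3$, $n=T+1$, $0<\tau\le1$, $\eta_t=\tau/n$ and $0\le\lambda\le1/\tau$. Put $\bar f=\frac1n\sum_{t\le n}f_t$. For every problem and every $\nu>0$,
$$E\Delta(\bar f)\le D(\nu)+\frac{2}{\tau\nu^2n}+5\tau .\tag{1.1}$$
The same bound, increased by $8\tau(1+\log n)$, holds for $E\Delta(f_{T+1})$. In particular, on $\mathcal P_\beta$ suitable choices of $\tau$ give, respectively,
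$$E\Delta(\bar f)\le17\epsilon_T,\qquad E\Delta(f_{T+1})\le C(\log T/T)^{\beta/(2\beta+2)}.$$

Since $\|k_t\|_2^2$ can equal $t$, the effective step size is $\tau_t=t\eta_t$. Our lower bounds assume that, for $t\le T$,
$$\eta_1\ge\eta_2\ge\dots>0,\qquad \tau_t\le1,\qquad 3/4\le q_t\le1.\tag{1.2}$$
This is the counterpart of the step size restriction in [1, Theorem 3], and the parameters of Theorem 1 satisfy it. The parameters are deterministic and may depend on $T$.

**Theorem 2.** For large $T$ there is a problem in $\mathcal P_\beta$, with $X\subset\mathbb R^2$ and $K(x,x')=\frac12\langle x,x'\rangle$, that has the following property. For all parameters satisfying (1.2), with probability at least $1/2$,
$$\Delta(f)\ge\epsilon_T/C\quad\text{for every }f\text{ in the convex hull of }f_1,\dots,f_{T+1}.$$
Here $\lambda$ may also vary with $t$. The conclusion holds too for the algorithm of [1] with any $m$ fixed centres in $X$, if (1.2) is read with $\tau_t=m\eta_t$.

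Thus neither averaging, early stopping nor choosing the best iterate improves the exponent. A lower bound for $\Delta$ does not by itself bound $\Delta_0$. The next theorem does so for the polynomial step sizes used in [1].

**Theorem 3.** Let $T$ be large, let $\eta_t=\eta t^{-\theta}$ with any $\theta\ge0$, and assume (1.2). Then some problem in $\mathcal P_\beta$ on at most three points satisfies
$$E\Delta_0(f_{T+1})\ge\frac{\epsilon_T}{C\log^4T}.$$

These examples have kernels of rank at most three, so capacity assumptions do not remove the obstruction.

They also separate the online algorithm from the off-line one. On problems in $\mathcal P_\beta$ of rank at most three, (0.1) with $m=T$ and $\lambda=T^{-1/\beta}$ has $E\Delta_0=O(T^{-1/2})$, whereas $\epsilon_T\ge T^{-1/4}$. To see this, compare as in [5] with the SVM solution for $\nu=T^{-1/(2\beta)}$, whose coefficients are at most $1/(\nu T)$ in modulus. This bounds the expected empirical error of (0.1) by $\mathcal E(f_c)+D(\nu)+1/T$. Then apply the standard $O(T^{-1/2})$ uniform deviation bound to a three dimensional space of functions clipped to $[-1,1]$.

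Our last result shows that the loss comes from the Euclidean metric on the coefficients. Keep the definitions of $f_t$ and $r_t$, and set
$$Q_t=\Big(I+\sum_{j<t}k_jk_j^\top\Big)^{1/2},\qquad \alpha_t=\gamma\,Q_t^{-1}\sum_{j<t}r_jk_j.\tag{1.3}$$
This is a variant of full matrix AdaGrad [13]. With $I$ in place of $Q_t$, it would be (0.2) with $\lambda=0$.

**Theorem 4.** Let $\Lambda=4\lceil\log_2(T+1)\rceil$ and $\gamma>0$. For every data sequence and every $h\in H_K$, algorithm (1.3) satisfies
$$\sum_{t=1}^T\big[\phi(y_tf_t(x_t))-\phi(y_th(x_t))\big]\le\Lambda\Big(\frac{\|h\|_K^2}{2\gamma}+\gamma T\Big).\tag{1.4}$$
On $\mathcal P_\beta$, a suitable $\gamma$ gives $E\Delta\big(\frac1T\sum_{t\le T}f_t\big)\le11(\Lambda^2/T)^{\beta/(\beta+1)}$.

No method has a larger exponent on $\mathcal P_\beta$. This is the usual application of Assouad's lemma [14, Theorem 2.12]. Take $\delta=T^{-\beta/(\beta+1)}$, the identity kernel on $N=\lceil\delta^2T\rceil$ equally likely points, and $E(y|x)=\pm\delta$. Then $D(\nu)\le\min\{\delta,\nu N/2\}\le\nu^\beta$, and the minimax excess error is at least $\delta/C$.

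Theorems 1 to 4 are proved in Sections 2 to 5. We write $\mathcal F_t$ for the $\sigma$-field of the first $t$ samples, and we often use the subgradient inequality
$$r_t(f_t(x_t)-v)\le\phi(y_tv)-\phi(y_tf_t(x_t)),\qquad v\in\mathbb R.\tag{1.5}$$

## 2 Convergence Rates

The first lemma is a weighted form of the argument of Shamir and Zhang [11].

**Lemma 1.** Let $e_s,\dots,e_n$ be real numbers, and let $\omega_s,\dots,\omega_n>0$ satisfy $\max\omega_t\le4\min\omega_t$. Put $\Omega_j=\sum_{t=j}^n\omega_t$ and $\bar e_j=\Omega_j^{-1}\sum_{t=j}^n\omega_te_t$. If $B\ge0$ and $\bar e_j\le e_j+B$ for all $j$, then
$$e_n\le\bar e_s+4B(1+\log n).$$

**Proof.** We have $\Omega_{j+1}\bar e_{j+1}=\Omega_j\bar e_j-\omega_je_j\le\Omega_{j+1}\bar e_j+\omega_jB$. Hence $\bar e_{j+1}\le\bar e_j+4B/(n-j)$. Sum over $j<n$ and use $\bar e_n=e_n$. ∎

A fixed comparison vector would use centres that have not yet arrived. We compare instead with gradient descent in $H_K$, run on the same data. This is an online form of the stepping stone of [5].

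**Proof of Theorem 1.** Put $\eta=\tau/n$ and $\gamma=1/(\nu n)$. Define $h_1=0$ and
$$h_{t+1}=h_t+\gamma r_t'K_{x_t},\qquad r'_t=y_t\mathbf 1\{y_th_t(x_t)\le1\}.$$
For $h\in H_K$, expand $\|h_{t+1}-h\|_K^2$, use (1.5) for $h_t$, and sum. This gives
$$\frac1n\sum_{t\le n}\big[\phi(y_th_t(x_t))-\phi(y_th(x_t))\big]\le\frac\nu2\|h\|_K^2+\frac\gamma2.\tag{2.1}$$
The coefficient vector $\alpha'_t$ of $h_t$ satisfies $\frac\lambda2\|\alpha_t'\|_2^2\le\frac\lambda2\gamma^2n\le\gamma^2/(2\eta)$.

Let $\Psi_t(\alpha)=\phi(y_t\langle\alpha,k_t\rangle)+\frac\lambda2\|\alpha\|_2^2$. Then $\alpha_{t+1}=\alpha_t-\eta\nabla_t$, where $\nabla_t=\lambda\alpha_t-r_tk_t$ is a subgradient of $\Psi_t$ at $\alpha_t$. Induction gives $\lambda\|\alpha_t\|_2\le\sqrt t$, so $\|\nabla_t\|_2^2\le4n$.

The vector $\alpha_t-\alpha_t'$ is supported on the coordinates below $t$, while $\alpha'_{t+1}-\alpha'_t$ is supported on coordinate $t$. The two are orthogonal, and therefore
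$$\|\alpha_{t+1}-\alpha'_{t+1}\|_2^2\le\|\alpha_t-\alpha_t'\|_2^2-2\eta\big[\Psi_t(\alpha_t)-\Psi_t(\alpha_t')\big]+8\eta^2n+2\gamma^2 .$$
Summing over $t$ gives
$$\frac1n\sum_{t\le n}\big[\Psi_t(\alpha_t)-\Psi_t(\alpha'_t)\big]\le4\tau+\frac{\gamma^2}\eta .\tag{2.2}$$

Put $e_t=E[\Delta(f_t)+\frac\lambda2\|\alpha_t\|_2^2]$. For $j\le t$ we have $\langle\alpha_j,k_t\rangle=f_j(x_t)$, and $(\alpha_j,f_j)$ is independent of $(x_t,y_t)$. Hence $E\Psi_t(\alpha_j)=e_j+\mathcal E(f_c)$. Note that $\gamma^2/\eta=1/(\tau\nu^2n)$ and $\gamma/2\le(\gamma^2/\eta+\eta)/4$. So (2.1) and (2.2) bound $\frac1n\sum_te_t$ by the right side of (1.1), and convexity gives (1.1).

Next, expanding $\|\alpha_{t+1}-\alpha_j\|_2^2$ for $t=j,\dots,n$ gives $\bar e_j\le e_j+2\tau$, with equal weights. Lemma 1 yields the bound for $f_{T+1}$.

For the two rates, take $\nu=T^{-1/(2\beta+2)}$ with $\tau=\nu^\beta$, and $\nu=(\log T/T)^{1/(2\beta+2)}$ with $\tau=\nu^\beta/\log T$. ∎

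## 3 Confining the Learning Sequence

In the problem below, a good hypothesis has a large second coordinate. Progress in that direction requires the first coordinate to lie close to a kink of the loss. A longer step makes more progress when this happens, but it happens proportionally less often. So no step size helps.

Let $\epsilon=c_1\epsilon_T$, where $c_1\le1/10$ is an absolute constant chosen below. The constants $C$ in the intermediate estimates do not depend on $c_1$. Put
$$\zeta=\epsilon^{(1-\beta)/(2\beta)},\qquad\mu=\epsilon\zeta .$$
Then $\mu^4T\le c_1^4$, and
$$\min\{\epsilon,\nu/\zeta^2\}\le\epsilon^{1-\beta}(\nu/\zeta^2)^\beta=\nu^\beta.\tag{3.1}$$

The set $X$ consists of the two points $x^\pm=(1\pm\epsilon,\pm\mu)$ and the segment $[\frac12,1]\times\{0\}$. Each of $x^\pm$ has mass $1/60$, and there $y=1$ with probability $3/4$. The remaining mass is uniform on the segment, where $y$ is a fair sign.

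A function in $H_K$ has the form $f=\langle w,\cdot\rangle$ with $w=(u,v)$ and $\|f\|_K^2=2|w|^2$. The choice $w=(1,0)$ has $\Delta\le\epsilon$, and $w=(1,-1/\zeta)$ has $\Delta=0$. By (3.1), $D(\nu)\le\nu+\nu^\beta$, so the problem lies in $\mathcal P_\beta$.

At a point where $P(y=1|x)=3/4$, the conditional excess loss is at least $|f(x)-1|/4$. Also
$$|f(x^+)-1|+|f(x^-)-1|\ge2\max\{|u-1|,\ \epsilon|u+\zeta v|\}.$$
Treating $u\ge3/4$ and $u<3/4$ separately, we obtain
$$|v|\le1/(2\zeta)\quad\Longrightarrow\quad\Delta(f)\ge\epsilon/480 .\tag{3.2}$$
This strip is convex, so it suffices to keep all iterates inside it.

Write $x_t=(\xi_t,\mu\sigma_t)$, with $\xi_t\in[0.5,1.1]$ and $\sigma_t\in\{0,\pm1\}$. In terms of $w_t=(u_t,v_t)$, algorithm (0.2) becomes
$$w_{t+1}=q_tw_t+\eta_tr_tS_tx_t,\qquad S_t=\frac14\sum_{i\le t}x_ix_i^\top .\tag{3.3}$$
The vector $\eta_tS_tx_t$ has norm at most $1$ and a positive first coordinate. The upper left entry of $S_t$ satisfies $S_t^{11}\ge t/16$.

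**Lemma 2.** For $t\le T$ and every Borel set $J\subset\mathbb R$ of Lebesgue measure $|J|$,
$$P(u_t\in J)\le C\big(|J|/\tau_t+1/t\big).$$

**Proof.** We may assume that $t$ exceeds an absolute constant. Call step $j$ *mixing* if $x_j$ lies on the segment and $r_j\ne0$. Given all inputs and all earlier labels, a step on the segment is mixing with probability at least $1/2$. So, outside an event of probability at most $(31/60)^{2\log t}\le1/t$, the last mixing step before $t$ is $s=t-1-k$ for some $0\le k\le2\log t$.

Fix such a $k$, and condition on $\mathcal F_{s-1}$ and $x_{s+1},\dots,x_{t-1}$. Suppose that $l$ of these $k$ inputs belong to $\{x^+,x^-\}$. If $s$ is the last mixing step, the other $k-l$ steps have $r_j=0$. This leaves at most $2\cdot3^l$ patterns $(r_s,\dots,r_{t-1})$.

For a fixed pattern and $x_s=(\xi,0)$, formula (3.3) makes $u_t$ a polynomial in $\xi$. The later steps depend on $\xi$ only through the summand $\xi^2/4$ of $S_j^{11}$. Since $\eta_j$ is nonincreasing,
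$$r_s\frac{du_t}{d\xi}\ge\eta_s\Big[\Big(\frac34\Big)^k\frac{s-1}{16}-k\Big]\ge\Big(\frac34\Big)^k\frac{\tau_t}{32},$$
where we used $(3/4)^kt\ge t^{0.4}$. Hence the values of $\xi$ for which some pattern gives $u_t\in J$ have probability at most $C\,3^l(4/3)^k|J|/\tau_t$.

Given $\xi$, the probability that all $k-l$ later steps on the segment have $r_j=0$ is at most $2^{-(k-l)}$. Finally,
$$\Big(\frac43\Big)^kE\big[3^l2^{-(k-l)}\big]=\Big(\frac43\Big)^k\Big(\frac3{30}+\frac{29}{60}\Big)^k=\Big(\frac79\Big)^k .$$
Summing over $k$ proves the lemma. ∎

**Proof of Theorem 2.** Let $G_t\in\mathcal F_{t-1}$ be the event that $|v_j|\le1/(2\zeta)$ for all $j\le t$. On $G_t$ we have $|f_j(x_j)-u_j\xi_j|\le\epsilon/2$ for $j\le t$. Thus $|u_j|>3$ implies $r_ju_j\le0$. By induction,
$$|u_j|\le4\quad\text{on }G_t,\quad j\le t+1.\tag{3.4}$$

Define $\kappa_0=V_0=0$ and
$$\kappa_t=\frac{S_t^{12}}{S_t^{11}},\qquad V_t=S_t^{22}-\kappa_tS_t^{12}=\min_\kappa\frac14\sum_{i\le t}(\mu\sigma_i-\kappa\xi_i)^2 .$$
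Then $(-\kappa_t,1)S_t=(0,V_t)$. The number $\kappa_t$ is the mean of the $\mu\sigma_i/\xi_i$ with weights $\xi_i^2$. It follows that
$$|\kappa_t|\le2\mu,\quad|\kappa_t-\kappa_{t-1}|\le C\mu/t,\quad V_t\le\mu^2t,\quad0\le V_t-V_{t-1}\le C\mu^2 .$$

Put $\tilde v_t=v_t-\kappa_{t-1}u_t$ and $d_t=\mu\eta_tV_{t-1}r_t\sigma_t\mathbf 1_{G_t}$. By (3.3),
$$\tilde v_{t+1}=q_t(v_t-\kappa_tu_t)+\mu\eta_tV_tr_t\sigma_t .$$
By (3.4) and $\eta_t\le1/t$, this gives $|\tilde v_{t+1}-q_t\tilde v_t-d_t|\le C\mu/t$ on $G_t$. The products $q_{i+1}\cdots q_t$ lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts therefore shows that, on $G_t$,
$$|v_{t+1}|\le C\mu\log T+2Z,\qquad Z=\max_{j\le T}\Big|\sum_{i\le j}d_i\Big|.\tag{3.5}$$

We now bound $Z$. The points $x^+$ and $x^-$ have the same mass and the same label distribution. So $E(r_t\sigma_t|\mathcal F_{t-1})=0$ unless $1$ or $-1$ lies in the closed interval between $f_t(x^+)$ and $f_t(x^-)$. On $G_t$ this requires $\big||u_t|-1\big|\le5\epsilon$. Lemma 2 gives
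$$E\big|E(d_t|\mathcal F_{t-1})\big|\le C\mu^3\tau_t\Big(\frac\epsilon{\tau_t}+\frac1t\Big)\le C\mu^3\Big(\epsilon+\frac1t\Big).$$
The step size has cancelled. Since $|d_t|\le\mu^3$, Doob's inequality for the martingale part gives, for large $T$,
$$\zeta\,EZ\le C\zeta\mu^3(\epsilon T+\log T+\sqrt T)\le C\mu^4T\le Cc_1^4 .$$

Choose $c_1$ so that this is at most $1/16$. Then $Z\le1/(8\zeta)$ with probability at least $1/2$. As $\zeta\mu\log T\to0$, the right side of (3.5) is then at most $1/(2\zeta)$. By induction $G_{T+1}$ holds, and (3.2) proves the first statement. The parameter $\lambda$ entered only through $3/4\le q_t\le1$.

For $m$ fixed centres, $S_t$ is a constant matrix with $S^{11}\ge m/16$. The derivative in Lemma 2 then has no term from the later steps, and it is at least $(3/4)^k\tau_t/16$. The quantities $\kappa_t$ and $V_t\le\mu^2m$ are constant, and we give them the same values at $t=0$. The rest of the proof is unchanged. ∎

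## 4 Lower Bounds for the Misclassification Error

Throughout this section the assumptions of Theorem 3 hold. Put
$$\epsilon=\epsilon_T,\qquad\ell=\log T,\qquad\tau=\tau_T,\qquad W=\min\Big\{\sum_{t\le T}\tau_t,\ \frac T\lambda\Big\},$$
with $T/0=\infty$. We treat in turn small $W$, long steps and short steps.

**Lemma 3.** Some problem in $\mathcal P_\beta$ on two points has $E\Delta_0(f_{T+1})\ge1/(32(1+W))$.

**Proof.** Let $X=\{b,c\}$, with $K(b,b)=K(b,c)=1/2$ and $K(c,c)=1$. The label is $1$ at $b$ and $-1$ at $c$. Put $\kappa=1/(4(1+W))$ and $\rho_X(c)=p=\kappa/4$. The function $f_c=6K_b-4K_c$ has squared norm $10$, so $D(\nu)\le5\nu$.

We have $f_{t+1}=q_tf_t+\tau_tr_t\tilde K_t(x_t,\cdot)$, where
$$\tilde K_t(x,x')=\frac1t\sum_{i\le t}K(x,x_i)K(x',x_i)\in[\tfrac14,1],\qquad\tilde K_t(b,b)\le\tilde K_t(b,c).$$
Starting from zero, define
$$\begin{aligned}W_{t+1}&=q_tW_t+\tau_t,\\ N_{t+1}&=q_tN_t+\tau_t\mathbf 1\{x_t=c\},\\ U_{t+1}&=q_tU_t+\tau_tr_t\tilde K_t(b,b)\mathbf 1\{x_t=b\}.\end{aligned}$$
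For $t\le T+1$, induction gives $W_t\le W$, $EN_t=pW_t$, $f_t(b)\le U_t$ and $f_t(c)\ge U_t-N_t$.

We claim that $U_t+N_t\ge\kappa W_t$. If $x_t=c$ or $r_t=1$, the term added to $U_t+N_t$ is at least $\tau_t/4$, so the claim passes to $t+1$. Otherwise $f_t(b)>1$, and then $U_{t+1}\ge3/4\ge\kappa W$.

Consequently $f_{T+1}(c)\ge\kappa W_{T+1}-2N_{T+1}$. By Markov's inequality this is nonnegative with probability at least $1/2$. In that case $\Delta_0\ge p$. ∎

From now on assume $W>\ell^4/\epsilon$. Then $\theta<2$, because otherwise $\eta=\tau_1\le1$ would give $\sum\tau_t\le1+\ell$. Hence
$$\lambda/T<\epsilon/\ell^4,\qquad\tau/2\le\tau_t\le2\tau\quad\text{for }T/2\le t\le T+1.\tag{4.1}$$

**Lemma 4.** If $\tau\ge\epsilon/\ell^3$, some problem in $\mathcal P_\beta$ on one point has $E\Delta_0(f_{T+1})\ge\tau/C$.

**Proof.** Let $K\equiv1$ and $Ey=\delta=\tau/2$. Then $D(\nu)\le\nu/2$. The iterates are numbers, with $f_{t+1}=q_tf_t+\tau_tr_t$ and $|f_t|\le2$. It suffices to show that $P(f_{T+1}<0)\ge1/C$.

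If $\tau\ge10^{-4}$, then $f_{T+1}<0$ whenever the last $5\cdot10^4$ labels equal $-1$. This has probability at least $1/C$.

Let $\tau<10^{-4}$ and $n=\lfloor1/(128\tau^2)\rfloor$. For large $T$ we have $n\le T/2$. By (4.1), $\sum_{t=T-n+1}^T\eta_t\lambda\le4n\tau\lambda/T\le1/2$. So products of the $q_t$ over this window are at least $1/2$, and there
$$\omega_t:=\tau_tq_{t+1}\cdots q_T\in[\tau/4,2\tau].$$
Put $Y_s=\sum_{t=s+1}^T\omega_ty_t$. Let $A$ be the event that $Y_{T-n}<-2$ and that $Y_s\le1/4$ for $T-n\le s\le T$.

We have $r_t\le y_t$ unless $f_t<-1$. If $f_t\ge-1$ throughout the window, then $f_{T+1}\le2+Y_{T-n}$. Otherwise let $s$ be the last index in the window with $f_s<-1$; then $f_{T+1}\le-\frac12+2\tau+Y_s$. In both cases $f_{T+1}<0$ on $A$.

Let $\tilde P$ be the law under which the labels in the window have mean $-\delta'$, where $\delta'=3072\tau$. Under $\tilde P$, every $Y_s$ has nonpositive mean. Moreover $Y_{T-n}$ has mean at most $-3$ and variance at most $1/32$. Kolmogorov's inequality gives $\tilde P(A)\ge1/2$. By the Cauchy–Schwarz inequality,
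$$\frac14\le P(A)\,E\Big(\frac{d\tilde P}{dP}\Big)^2=P(A)\Big(1+\frac{(\delta+\delta')^2}{1-\delta^2}\Big)^n\le C\,P(A).\qquad∎$$

In the last case, fitting two frequent noisy points forces an error at a rare point. Long and Servedio [15] used small noisy examples against convex losses in a similar way.

**Lemma 5.** If $\tau<\epsilon/\ell^3$, some problem in $\mathcal P_\beta$ on three points has $E\Delta_0(f_{T+1})\ge\epsilon/(2\ell^2)$.

**Proof.** *Step 1: the problem.* Put $p=\epsilon/\ell^2$ and $\zeta=\epsilon^{(1-\beta)/(2\beta)}$, so that $\epsilon\zeta^2=1/(\epsilon\sqrt T)$. Let
$$a=(1,\epsilon,0),\qquad b=(1,0,0),\qquad c=(1,1,\zeta),\qquad K(x,x')=\tfrac13\langle x,x'\rangle .$$
The points $a$ and $b$ have mass $(1-p)/2$ each, and there $y=1$ with probability $3/4$. The point $c$ has mass $p$ and label $-1$.

For $f=\langle w,\cdot\rangle$ we have $\|f\|_K^2=3|w|^2$. The vector $(1,0,0)$ gives the constant $1$, with $\Delta(1)=2p$. The vector $(1,0,-2/\zeta)$ gives $f_c$. As in (3.1), $D(\nu)\le\frac32\nu+6\nu^\beta$, so the problem lies in $\mathcal P_\beta$.

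Let $\|\cdot\|$ be the norm of $L^2(\rho_X)$, and for $g$ in this space put $f^g=\sum_x\rho_X(x)g(x)K_x$. The vector $w$ of $f=f^g$ satisfies
$$w_1=f(b),\qquad \epsilon w_2=f(a)-f(b),\qquad w_3=\zeta\big(w_2-\epsilon\rho_X(a)g(a)/3\big).$$
Therefore
$$f(c)=f(b)+(1+\zeta^2)\frac{f(a)-f(b)}\epsilon-\frac{\epsilon\zeta^2}3\rho_X(a)g(a).$$
Since $|f(a)-1|+|f(b)-1|\le10\Delta(f)$, we obtain
$$|f^g(c)-1|\le\frac{30\,\Delta(f^g)}\epsilon+\frac{\|g\|}{\epsilon\sqrt T}.\tag{4.2}$$
We show that both terms are small for the last iterate.

*Step 2: the recursion.* Put $g_t(x)=\rho_X(x)^{-1}\sum_{i<t,\,x_i=x}\alpha_{t,i}$, so that $f_t=f^{g_t}$. Put
$$\chi_t(x)=\frac{\#\{i\le t:x_i=x\}}{t\rho_X(x)}-1 .$$
Write $\|\cdot\|_*=(E\|\cdot\|^2)^{1/2}$. Then $\|\chi_t\|_*^2=2/t$, and (0.2) becomes
$$g_{t+1}=g_t-\tau_t\nabla_t+\tau_tr_tK_{x_t}\chi_t,\qquad\nabla_t=\frac\lambda tg_t-r_tK_{x_t}.\tag{4.3}$$
Since $\|1+\chi_t\|_*\le2$, we have $\lambda\|g_{t+1}\|_*\le q_t\lambda\|g_t\|_*+2t(1-q_t)$. Hence $\lambda\|g_t\|_*\le2t$ and $\|\nabla_t\|_*\le3$.

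Let $F_t(g)=\Delta(f^g)+\frac\lambda{2t}\|g\|^2\ge0$. By (1.5), every bounded $\mathcal F_{t-1}$-measurable $g$ satisfies
$$E\langle\nabla_t,g_t-g\rangle\ge E[F_t(g_t)-F_t(g)].\tag{4.4}$$
The function $g^\circ=3\cdot\mathbf 1_{\{b\}}/\rho_X(b)$ has $f^{g^\circ}\equiv1$ and $\|g^\circ\|^2\le20$. So $F_t(g^\circ)\le2p+10\lambda/t$.

*Step 3: the size of the coefficients.* Put $M_t=\|g_t-g^\circ\|_*$ and $M=\max_{t\le T+1}M_t$. By (4.3) and (4.4),
$$M_{t+1}\le\big(M_t^2+4p\tau_t+20\eta_t\lambda+9\tau_t^2\big)^{1/2}+\tau_t\sqrt{2/t}.$$
By induction,
$$M\le\Big(20+\sum_{t\le T}(4p\tau_t+20\eta_t\lambda+9\tau_t^2)\Big)^{1/2}+\sum_{t\le T}\tau_t\sqrt{2/t}.$$

We use three elementary estimates.

- Since $\theta<2$, we have $\sum\tau_t\le2\tau T\ell$. In particular $\tau T\ge\ell^3/(2\epsilon)$.
- Separating $\theta\le3/2$ from $\theta>3/2$ gives $\tau_t\le\max\{1,\tau\sqrt T\}/\sqrt t$.
- Separating $\theta\le1$ from $\theta>1$ gives $\sum\eta_t\lambda\le2\ell(1+\lambda\tau)$.

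Together with (4.1) and $\tau<\epsilon/\ell^3$, they yield
$$M^2\le C(\ell^2+\ell^2\tau^2T+p\tau T\ell+\ell\lambda\tau)\le\frac{C\epsilon\tau T}\ell\le\frac{C\epsilon^2T}{\ell^4}.\tag{4.5}$$

*Step 4: the generalization error.* Run the algorithm for one extra step. Put $s=\lceil T/2\rceil$ and $e_t=EF_t(g_t)$. For $s\le j\le t\le T+1$ and $g\in\{g^\circ,g_j\}$, formulas (4.3) and (4.4) give
$$\|g_{t+1}-g\|_*^2\le\|g_t-g\|_*^2-2\tau_t\big[e_t-EF_t(g)\big]+2\tau_tB,$$
where $B=C(\tau+M/\sqrt T)\le C\epsilon/\ell^2$.

Sum over $t$, and use the notation of Lemma 1 with weights $\tau_t$. For $g=g_j$ we have $F_t(g_j)\le F_j(g_j)$, so $\bar e_j\le e_j+B$. For $g=g^\circ$ we get
$$\bar e_s\le F_s(g^\circ)+CM^2/(\tau T)+B\le C\epsilon/\ell .$$
Lemma 1 applies by (4.1), and it gives $E\Delta(f_{T+1})\le C\epsilon/\ell$.

Inserting this and (4.5) into (4.2), we find $E|f_{T+1}(c)-1|\le C/\ell$. For large $T$, the point $c$ is therefore misclassified with probability at least $1/2$. ∎

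**Proof of Theorem 3.** If $W\le\ell^4/\epsilon$, apply Lemma 3. Otherwise apply Lemma 4 or Lemma 5, according to the size of $\tau$. ∎

## 5 Restoring the Optimal Learning Rate

Let $G$ be the Gram matrix of $x_1,\dots,x_T$, and let $L$ be the matrix with rows $k_1^\top,\dots,k_T^\top$. If all centres were available from the start, $L$ would equal $G$, and the preconditioner would contain $(G^2)^{1/2}=G$. In fact $L$ is only the lower triangular part of $G$. It satisfies $L+L^\top\succeq G$ and $\|L\|\le T$.

The next lemma shows that this is enough. It is an elementary relative of Kato's comparison of the fractional powers of an accretive operator and its adjoint [16].

**Lemma 6.** If $A$ is a square matrix with $\|A\|\le T$ and $0\preceq G\preceq A+A^\top$, then $G\preceq\Lambda(I+A^\top A)^{1/2}$.

**Proof.** Put $J=\Lambda/4$ and $N=(I+A^\top A)^{1/2}$. The spectrum of $N$ lies in $[1,2^J)$. Decompose a vector as $v=\sum_{j=1}^Jv_j$ according to the spectral intervals $[2^{j-1},2^j)$. Then
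$$v_j^\top Gv_j\le2\|Av_j\|_2\|v_j\|_2\le2^{j+1}\|v_j\|_2^2\le4v_j^\top Nv_j .$$
Since $G\succeq0$, we get $v^\top Gv\le J\sum_jv_j^\top Gv_j\le4J\,v^\top Nv$. ∎

**Proof of Theorem 4.** The matrix $Q_t$ is block diagonal, and it equals the identity on the coordinates from $t$ onwards. Let $v$ be supported on the first $t-1$ coordinates. Lemma 6, applied to the leading blocks of $L$ and $G$, gives
$$\langle v,k_t\rangle^2\le\Big\|\sum_{i<t}v_iK_{x_i}\Big\|_K^2=v^\top Gv\le\Lambda\,v^\top Q_tv .$$
Hence $k_t^\top Q_t^{-1}k_t\le\Lambda+1$.

Put $s_t=\sum_{j<t}r_jk_j$ and $\Phi_t=s_t^\top Q_t^{-1}s_t$. The square root is operator monotone, so $Q_{t+1}^{-1}\preceq Q_t^{-1}$. Therefore
$$\Phi_{t+1}\le\Phi_t+\frac2\gamma r_tf_t(x_t)+\Lambda+1.\tag{5.1}$$

With $r=(r_1,\dots,r_T)^\top$ we have $s_{T+1}=L^\top r$ and $Q_{T+1}^2=I+L^\top L$. Applying Lemma 6 to $A=L^\top$, we obtain
$$\Phi_{T+1}=r^\top LL^\top(I+LL^\top)^{-1/2}r\ge r^\top(I+LL^\top)^{1/2}r-T\ge\frac{r^\top Gr}\Lambda-T.\tag{5.2}$$

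By (1.5), (5.1) and (5.2), the left side of (1.4) is at most
$$\sum_tr_t\big(h(x_t)-f_t(x_t)\big)\le\|h\|_K\sqrt{r^\top Gr}-\frac\gamma{2\Lambda}r^\top Gr+\frac\gamma2(\Lambda+2)T .$$
Maximizing over $r^\top Gr\ge0$ and using $\Lambda\ge2$ proves (1.4).

For independent samples, take $\gamma=\Lambda/(\nu T)$. Taking expectations and using convexity bounds the excess error of the average by $D(\nu)+\Lambda^2/(\nu T)$. Choose $\nu=(\Lambda^2/T)^{1/(\beta+1)}$. ∎

## 6 Conclusion

When the centres are the arriving sample, the coefficient regularized online algorithm has worst-case exponent exactly $\beta/(2\beta+2)$. The exponent stated in [1] for fixed centres is therefore the true one in this setting, although it is not sharp for descent in $H_K$. On kernels of rank at most three, the online algorithm is polynomially slower than the off-line scheme with the same penalty. Changing the metric as in (1.3) doubles the exponent, at the price of a matrix square root per step.

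As is usual for worst-case bounds, the hard problems depend on $T$. Our lower bounds do not cover nonmonotone or data dependent step sizes. For the misclassification error they cover only the last iterate with polynomial step sizes.
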